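# Reconstruction of topologies for tree networks of dynamical systems with feedback: a sharp phase condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** The minimum spanning tree of the coherence distance is known to recover the links of a Linear Dynamic Polytree, where every link acts in one direction. This paper allows any link to be a feedback loop. The networks are well-posed, fully observed trees, driven by uncorrelated noises with positive spectra. The spanning tree computed on a frequency band is proved to be exact whenever the complementary sensitivity of each loop has phase within $\pm\pi/4$ on that band. Polytrees meet this condition on every band. With any larger angle the spanning tree can fail, and so can every spectral method if the band avoids $0$ and $\pi$. If the inverse spectrum is also used and no link cancels in it, the phase condition is needed only in certain subtrees of diameter two or three.

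## I. INTRODUCTION

Spanning trees are a basic tool for inferring the structure of an interconnected system from passive observations, since they only require signals to be compared in pairs. For random variables the approach goes back to Chow and Liu [1] and to Rebane and Pearl [2]. For dynamical systems, Materassi and Innocenti [3] proved that the Minimum Spanning Tree (MST) of a coherence distance recovers rooted trees. Materassi [4] extended the guarantee to polytrees (see also [5]).

A polytree does not allow two neighbors to influence each other. Mutual influence is common in thermal, electrical and consensus networks. It also destroys the factorization of coherences along a path, so the existing arguments do not carry over.

Results that admit feedback rely on multivariate filters. Wiener filtering finds the links together with spurious edges between nodes having a common child [6]. The work closest to ours is by Talukdar, Deka, Materassi and Salapaka [7]. They remove the spurious edges when the network is a tree of diameter at least four, all links are two-way, and no cancellation occurs. The triangle-free networks of [8] may contain long loops but no two-way links. General graphs can be treated under assumptions on the form of the dynamics, such as strict causality [6] or transfer functions $b_{ij}/S_i(z)$ with $b_{ij}\ge0$ [9]. Those results are complementary to ours, which concern trees and make neither assumption.

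We keep the model of [4] and allow any mixture of one-way and two-way links. We prove the following.

1. The coherence MST on a band is exact if the loops have closed-loop phase within $\pm\pi/4$ on it (Theorem 12). The angle does not depend on the size, the degrees or the noise spectra. The main theorem of [4] is the case without loops.
2. Under a nondegeneracy assumption, an explicit inequality is necessary and sufficient for the true tree to be an MST for all noise spectra (Theorem 13).
3. If no link cancels in the inverse spectrum, the phase condition is needed only in subtrees, called cells, of diameter two or three (Theorem 14). This contains the identifiability results of both [4] and [7].
4. The angle $\pi/4$ is optimal for the MST. On bands avoiding $0$ and $\pi$ it is optimal among all methods based on the spectral density (Theorem 15).

**Notation:**

- $\iota$: the imaginary unit; transfer functions are evaluated at $z=e^{\iota\omega}$
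- $\bar a$, $W^*$: complex conjugate and conjugate transpose
- $W_{UU'}$: the submatrix with rows in $U$ and columns in $U'$
- $S_\theta:=\{re^{\iota\psi}: r\ge0,\ |\psi|\le\theta\}$

## II. PRELIMINARY NOTIONS

### A. Graph theory concepts

Let $T$ be a tree on $V=\{1,\dots,n\}$. Its edges are called *links*, and $[i,j]$ is the set of nodes on the path from $i$ to $j$, endpoints included. Deleting a link $\{k,l\}$ splits $V$ into two *sides*, $V_k\ni k$ and $V_l\ni l$.

The *diameter* of a tree is the number of links in a longest path. Its *square* joins all pairs of nodes at distance one or two. A *block* of a graph is a maximal connected subgraph with no cut vertex of its own.

**Proposition 1 (Cut criterion, [10, Ch. 6]):** Let $d$ be a weight on pairs of nodes. The tree $T$ is an MST if and only if $d(k,l)\le d(i,j)$ for every link $\{k,l\}$ and all $i\in V_k$, $j\in V_l$. If the inequality is strict whenever $(i,j)\ne(k,l)$, then $T$ is the only MST.

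### B. Linear Dynamic Feedback Trees

Let $\mathcal F$ be the set of real-rational functions without poles on the unit circle. As in [4], causality is not required.

**Definition 2:** Consider the network $x=H(z)x+e$, where $H\in\mathcal F^{n\times n}$ has zero diagonal and $e$ is a zero-mean wide-sense stationary vector process. Node $i$ is a *parent* of $j$, and $j$ is a *child* of $i$, if $H_{ji}\not\equiv0$. The *skeleton* joins each node to its parents. The network is a *Linear Dynamic Feedback Tree* (LDFT) if

- its skeleton is a tree $T$;
- $\det(I-H)\neq0$ on the unit circle;
- the spectral density of $e$ is $\Phi_e=\operatorname{diag}(\phi_1,\dots,\phi_n)$, with each $\phi_k\in\mathcal F$ positive on the unit circle.

Such a noise is called *admissible*. A link is *two-way* if each endpoint is a parent of the other, and *one-way* otherwise.

We write $G:=(I-H)^{-1}$. The spectral density of $x$ is $\Phi=G\Phi_eG^*$, which is positive definite. The LDFTs without two-way links are exactly the connected, topologically detectable Linear Dynamic Polytrees of [4]. For these, $H$ is nilpotent and the determinant condition is automatic.

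**Definition 3:** A *band* is a closed interval $\Omega\subseteq[0,\pi]$ of positive length. The coherence and the coherence distance on $\Omega$ are
$$
C_{ij}:=\frac{|\Phi_{ij}|^2}{\Phi_{ii}\Phi_{jj}},\qquad
d_\Omega(i,j):=\frac1{|\Omega|}\int_\Omega(1-C_{ij})\,d\omega .
$$

Since $C_{ij}$ is even in $\omega$, $d_{[0,\pi]}$ is the distance used in [4]. The result to be improved is the following.

**Theorem 4 ([4, Theorem 27]):** If an LDFT has no two-way links, its skeleton is the unique MST for $d_{[0,\pi]}$.

### C. The phase condition

**Definition 5:** The *complementary sensitivity* of a link $\{k,l\}$ is
$$
\tau_{kl}:=H_{kl}G_{lk}.
$$
The link satisfies the *phase condition* on $\Omega$ if $\tau_{kl}(e^{\iota\omega})\in S_{\pi/4}$ for all $\omega\in\Omega$.

Thus $\tau_{kl}$ is the closed-loop transfer function from an input at $k$ to the signal that returns to $k$ through the link. Signs follow the positive feedback convention: for an isolated loop, $\tau_{kl}=H_{kl}H_{lk}/(1-H_{kl}H_{lk})$. Lemma 6 shows that $\tau_{kl}=\tau_{lk}$, and that it vanishes on one-way links.

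Suppose that $x$ is replaced by $Sx$, where $S$ is diagonal and both $S$ and $S^{-1}$ have entries in $\mathcal F$. The result is the LDFT $(SHS^{-1},Se)$, which has the same skeleton, coherences, loop gains $H_{kl}H_{lk}$ and functions $\tau_{kl}$. Unknown invertible sensor dynamics, including delays, are therefore allowed throughout.

## III. PROBLEM FORMULATION

The spectral density $\Phi$ of an LDFT and a band $\Omega$ are given. The transfer functions, the noise spectra and the positions of the two-way links are unknown. We seek conditions under which the skeleton can be determined, preferably from the numbers $d_\Omega(i,j)$ alone.

## IV. PRELIMINARY RESULTS

A frequency is *regular* if $G_{kk}\ne0$ there for all $k$. At a regular frequency define
$$
h_{ij}:=G_{ij}/G_{jj},\qquad \lambda_{ij}:=h_{ij}h_{ji}.
$$
Part (a) of the first lemma is a known property of inverses of tree-patterned matrices [11].

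**Lemma 6:** The following statements hold in an LDFT.

(a) If $k\in[i,j]$, then $G_{ij}G_{kk}=G_{ik}G_{kj}$. At regular frequencies, therefore, $h_{ij}=h_{ik}h_{kj}$ and $\lambda_{ij}=\lambda_{ik}\lambda_{kj}$.

(b) $G_{kk}=1+\sum_l\tau_{kl}$, where $l$ ranges over the neighbors of $k$. Also $\tau_{kl}=\tau_{lk}$, so $\tau_{kl}\equiv0$ on one-way links.

(c) At a regular frequency, each link satisfies $\lambda_{kl}(1+\tau_{kl})=\tau_{kl}$. Moreover, $H_{kl}\neq0$ implies $h_{kl}\ne0$.

*Proof:* (a) We may assume $k\ne i,j$. Let $U$ be the component of $T-k$ containing $i$. For $s\in\{j,k\}$, the identity $(I-H)G=I$ gives $(I-H)_{UU}G_{Us}=H_{Uk}G_{ks}$. Hence
$$
(I-H)_{UU}\,(G_{Uj}G_{kk}-G_{Uk}G_{kj})=0 .
$$
This proves the claim if $(I-H)_{UU}$ is invertible. Otherwise replace $H$ by $tH$ and let $t\to1$. Both $I-tH$ and $(I-tH)_{UU}$ are invertible for all but finitely many $t$.

(b) The first identity is the diagonal of $G=I+HG$. Since $HG=GH$, we have $\sum_m(\tau_{um}-\tau_{mu})=0$ for each $u$, where $m$ ranges over its neighbors. On summing over $u\in V_k$, all terms cancel except $\tau_{kl}-\tau_{lk}$.

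(c) Put $c:=1-\sum_{m\ne l}H_{km}h_{mk}$. By (a), the entries $(k,k)$ and $(k,l)$ of $(I-H)G=I$ read
$$
cG_{kk}=1+\tau_{kl},\qquad c\,h_{kl}=H_{kl}.
$$
The second equation gives the last claim. Multiplying it by $G_{lk}=h_{lk}G_{kk}$ gives the first. ∎

The angle $\pi/4$ enters through the next lemma. Phases add up along a path, but the decay of the modulus compensates for this, whatever the length of the path.

**Lemma 7:** Let $\Lambda:=\{\tau/(1+\tau):\tau\in S_{\pi/4}\}$. Every element of $\Lambda$ has modulus less than one. For $\lambda_1,\dots,\lambda_m\in\Lambda$,
$$
|1-\lambda_1\cdots\lambda_m|\ge|1-\lambda_1| .
$$

*Proof:* Let $\lambda=\tau/(1+\tau)\in\Lambda$. Since $\operatorname{Re}\tau\ge0$, we have $|\lambda|<1$ and $|1-\lambda|=|1+\tau|^{-1}\le1$. This settles the case of a zero product, so assume that all factors are nonzero.

Write $\lambda=re^{\iota\psi}$ with $r>0$ and $|\psi|\le\pi$. From $\tau=(\lambda-|\lambda|^2)/|1-\lambda|^2$ and $|\operatorname{Im}\tau|\le\operatorname{Re}\tau$ we get
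$$
r\le\cos\psi-|\sin\psi|. \tag{1}
$$
In particular $|\psi|<\pi/4$. The function $e^t(\cos t-\sin t)$ equals $1$ at zero and has derivative $-2e^t\sin t$. Thus (1) implies $r\le e^{-|\psi|}$. It follows that $\lambda_2\cdots\lambda_m=e^{-a+\iota b}$ with $|b|\le a$.

Now let $\lambda_1=re^{\iota\psi}$. By conjugating all factors we may take $\psi\ge0$. For $t\ge0$ put
$$
r_t:=re^{-t},\qquad \psi_t:=\max(\psi-t,0),\qquad N(t):=1-2r_t\cos\psi_t+r_t^2 .
$$
The function $N$ is continuous, and for $t\neq\psi$,
$$
N'(t)=2r_t(\cos\psi_t-\sin\psi_t-r_t).
$$
The bracket is nondecreasing in $t$, and it is nonnegative at $t=0$ by (1). Hence $N(a)\ge N(0)$.

Finally, $\cos(\psi+b)\le\cos\psi_a$. This is trivial if $a\ge\psi$, and otherwise it follows from $0<\psi-a\le\psi+b<\pi/2$. Therefore
$$
|1-\lambda_1\cdots\lambda_m|^2\ge N(a)\ge N(0)=|1-\lambda_1|^2. \qquad ∎
$$

Next we reduce the comparison of two coherences to networks with only two noise sources. For $\alpha,\beta\in\mathbb C$ define
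$$
\gamma(\alpha,\beta):=\frac{|\alpha+\bar\beta|^2}{(1+|\alpha|^2)(1+|\beta|^2)}
=1-\frac{|1-\alpha\beta|^2}{(1+|\alpha|^2)(1+|\beta|^2)}. \tag{2}
$$
Fix a regular frequency and a link $\{k,l\}$. Let $h_s$ be the column $(h_{is})_{i\in V}$ and let $p_s:=|G_{ss}|^2\phi_s>0$. Then $\Phi=\sum_sp_sh_sh_s^*$. Put
$$
L:=\{s\in V_k:h_{ks}\ne0\},\qquad R:=\{t\in V_l:h_{lt}\ne0\},
$$
$$
P:=\sum_{s\in L}p_s|h_{ks}|^2,\qquad Q:=\sum_{t\in R}p_t|h_{lt}|^2 .
$$
Both sums are positive, since $k\in L$ and $l\in R$. Finally, let
$$
\alpha:=h_{kl}\sqrt{Q/P},\qquad \beta:=h_{lk}\sqrt{P/Q},
$$
so that $\alpha\beta=\lambda_{kl}$.

**Proposition 8 (Reduction to two sources):** We have $C_{kl}=\gamma(\alpha,\beta)$. Suppose that
$$
\gamma(\lambda_{uk}\alpha,\lambda_{lv}\beta)\le\gamma(\alpha,\beta)\qquad\text{for all }u\in L,\ v\in R. \tag{3}
$$
Then $C_{ij}\le C_{kl}$ for all $i\in V_k$, $j\in V_l$. The inequality is strict if $\gamma(\lambda_{ik}\alpha,\lambda_{lj}\beta)<\gamma(\alpha,\beta)$.

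*Proof:* Lemma 6(a) gives
$$
\Phi_{kk}=P(1+|\alpha|^2),\quad \Phi_{ll}=Q(1+|\beta|^2),\quad \Phi_{kl}=\sqrt{PQ}\,(\alpha+\bar\beta),
$$
which proves the first claim.

For $s\in L$ and $t\in R$ define
$$
\Phi^{st}:=P\frac{h_sh_s^*}{|h_{ks}|^2}+Q\frac{h_th_t^*}{|h_{lt}|^2},\qquad
w_{st}:=\frac{p_s|h_{ks}|^2}{P}\cdot\frac{p_t|h_{lt}|^2}{Q}>0 .
$$
Then $\sum w_{st}\Phi^{st}=\sum_{s\in L\cup R}p_sh_sh_s^*$. A source $s\in V_k\setminus L$ has $h_{js}=0$, and a source $t\in V_l\setminus R$ has $h_{it}=0$. Consequently
$$
\Phi_{ij}=\sum w_{st}\Phi^{st}_{ij},\qquad
\Phi_{ii}\ge\sum w_{st}\Phi^{st}_{ii},\qquad
\Phi_{jj}\ge\sum w_{st}\Phi^{st}_{jj}. \tag{4}
$$

Fix $s$ and $t$. Let $u$ be the node of $[i,k]$ nearest to $s$, and $v$ the node of $[l,j]$ nearest to $t$. Since $h_{ks}=h_{ku}h_{us}$, we have $u\in L$. Likewise $v\in R$. Set
$$
f:=\frac{h_{is}}{h_{ks}}=\frac{h_{iu}}{h_{ku}},\qquad g:=\frac{h_{jt}}{h_{lt}}=\frac{h_{jv}}{h_{lv}} .
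$$
Then $h_{ik}=f\lambda_{uk}$ and $h_{jl}=g\lambda_{lv}$. The entries $i$ and $j$ of $h_s/h_{ks}$ are therefore $f$ and $g\lambda_{lv}h_{lk}$. Those of $h_t/h_{lt}$ are $f\lambda_{uk}h_{kl}$ and $g$. Thus
$$
\begin{aligned}
\Phi^{st}_{ii}&=P|f|^2(1+|\lambda_{uk}\alpha|^2),\\
\Phi^{st}_{jj}&=Q|g|^2(1+|\lambda_{lv}\beta|^2),\\
\Phi^{st}_{ij}&=\sqrt{PQ}\,f\bar g\,\big(\lambda_{uk}\alpha+\overline{\lambda_{lv}\beta}\big).
\end{aligned} \tag{5}
$$
In particular $|\Phi^{st}_{ij}|^2=\gamma(\lambda_{uk}\alpha,\lambda_{lv}\beta)\,\Phi^{st}_{ii}\Phi^{st}_{jj}$. By (3), (4) and the Cauchy–Schwarz inequality,
$$
|\Phi_{ij}|\le\sqrt{C_{kl}}\sum w_{st}\sqrt{\Phi^{st}_{ii}\Phi^{st}_{jj}}\le\sqrt{C_{kl}\,\Phi_{ii}\Phi_{jj}} . \tag{6}
$$

Under the last hypothesis, $C_{kl}>0$. If $i\in L$ and $j\in R$, the term $(s,t)=(i,j)$ has $(u,v)=(i,j)$ and $f=g=1$. It makes the first inequality in (6) strict. If $i\notin L$, source $i$ contributes an additional $p_i>0$ to $\Phi_{ii}$ in (4), so the second inequality is strict. The case $j\notin R$ is symmetric. ∎

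A violation at a single frequency can always be turned into a failure of the MST.

**Lemma 9:** Let $H$ be the transfer matrix of an LDFT, let $\{k,l\}$ be a link, and let $u\in V_k$, $v\in V_l$. Suppose that some positive values $\phi^0_1,\dots,\phi^0_n$ of the noise spectra give $C_{uv}>C_{kl}$ at a frequency $\omega_0\in\Omega$. Then there is an admissible noise for which $T$ is not an MST for $d_\Omega$.

*Proof:* With the constant spectra $\phi^0$, the strict inequality persists on an interval $J\subseteq\Omega$ of positive length. Since $\Phi_{uv}\neq0$ at $\omega_0$, some $s$ has $G_{us}G_{vs}\not\equiv0$.

Use the values $\phi^0$ on $J$. On $[0,\pi]\setminus J$, use a value $N$ for source $s$ and the value $1$ for the others. As $N\to\infty$, $C_{uv}\to1$ at all but finitely many frequencies outside $J$. Coherences lie in $[0,1]$, so $\int_\Omega(C_{uv}-C_{kl})\,d\omega>0$ for a large fixed $N$.

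Extend these step functions evenly. Their Fejér means are positive cosine polynomials, hence admissible spectra, and they converge at all continuity points. By dominated convergence the integral remains positive for means of high order. Then $d_\Omega(u,v)<d_\Omega(k,l)$, and Proposition 1 applies. ∎

The last preliminary result describes the zero pattern of $K:=\Phi^{-1}$.

**Definition 10:** A *cluster* is a connected component of $T$ after the one-way links are deleted. Its *cell* is the subtree induced by the cluster and the parents of its nodes. Cells without links are discarded. An LDFT is *cancellation-free* if $K_{kl}\not\equiv0$ for every two-way link.

**Lemma 11:** An LDFT is cancellation-free unless some two-way link has a loop gain $H_{kl}H_{lk}$ that is real and nonpositive on the entire unit circle. In a cancellation-free LDFT, let $M$ be the graph joining $i\ne j$ when $K_{ij}\not\equiv0$. Then the cells partition the links of $T$, and the blocks of $M$ are the squares of the cells.

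*Proof:* As in [6], expand $K=(I-H)^*\Phi_e^{-1}(I-H)$. For $i\neq j$,
$$
K_{ij}=-\frac{H_{ij}}{\phi_i}-\frac{\bar H_{ji}}{\phi_j}+\sum_m\frac{\bar H_{mi}H_{mj}}{\phi_m}.
$$
Neighbors in a tree have no common child. So $K_{ij}\equiv0$ on a link forces the link to be two-way, with $H_{ij}H_{ji}=-|H_{ji}|^2\phi_i/\phi_j$. This proves the first claim. Nonadjacent nodes have at most one common child. In the cancellation-free case, $M$ therefore consists of the links and the pairs with a common child.

Let $B$ be the cell of a cluster $X$. Because $T$ has no cycles, each node of $B$ outside $X$ is a leaf of $B$, joined to $X$ by a one-way link directed into $X$. All links inside $X$ are two-way. Hence every neighbor in $B$ of a node of $X$ is a parent of that node. It follows that each link lies in exactly one cell, that of the cluster into which it points, and that $M$ is the union of the squares of the cells.

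The square of $B$ has no cut vertex, since the neighbors in $B$ of any node are adjacent in the square. Deleting the links of $B$ from $T$ leaves components that each contain exactly one node of $B$. Every other cell lies within one of these components. Thus no path made of edges from other squares joins two distinct nodes of $B$, and the square of $B$ is a block. ∎

## V. MAIN RESULTS

### A. Reconstruction from coherence distances

**Theorem 12 (Topology reconstruction for LDFTs):** Suppose that every two-way link of an LDFT satisfies the phase condition on a band $\Omega$. Then the MST for $d_\Omega$ is unique and equals the skeleton.

*Proof:* By Lemma 6(b), all links satisfy the phase condition and $\operatorname{Re}G_{kk}\ge1$ on $\Omega$. So every frequency in $\Omega$ is regular, and Lemma 6(c) gives $\lambda_{kl}\in\Lambda$ for every link.

Fix a link $\{k,l\}$ and a frequency in $\Omega$, and take $u\in V_k$, $v\in V_l$. Lemmas 6(a) and 7 give
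$$
|\lambda_{uk}|\le1,\qquad|\lambda_{lv}|\le1,\qquad |1-\lambda_{uk}\lambda_{kl}\lambda_{lv}|\ge|1-\lambda_{kl}|>0,
$$
with $|\lambda_{uk}|<1$ if $u\neq k$. The second expression in (2) now yields
$$
\gamma(\lambda_{uk}\alpha,\lambda_{lv}\beta)\le\gamma(\alpha,\beta),
$$
with strict inequality if $u\ne k$ and $\alpha\ne0$. By Proposition 8, $C_{ij}\le C_{kl}$ for all $i\in V_k$, $j\in V_l$.

It remains to prove strictness for $(i,j)\ne(k,l)$. By symmetry assume $i\ne k$. Discard the finitely many frequencies where $H_{kl}=H_{lk}=0$. At the others, $(\alpha,\beta)\ne(0,0)$ by Lemma 6(c).

If $\alpha\neq0$, Proposition 8 gives $C_{ij}<C_{kl}$.

If $\alpha=0$, then $\beta\ne0$ and $C_{kl}>0$. Also $h_{kl}=0$, so $h_{it}=h_{kt}=0$ for all $t\in V_l$. Hence $\Phi_{ij}=\Phi_{ik}\bar h_{jk}$ and $\Phi_{kj}=\Phi_{kk}\bar h_{jk}$. Since $\Phi$ is positive definite, $C_{ik}<1$, and therefore
$$
C_{ij}=C_{ik}C_{kj}\le C_{ik}C_{kl}<C_{kl}.
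$$

Integration gives $d_\Omega(k,l)<d_\Omega(i,j)$, and Proposition 1 completes the proof. ∎

For a polytree the hypothesis is empty, and the choice $\Omega=[0,\pi]$ gives Theorem 4. The reduction to two sources also determines when the skeleton is an MST, possibly with ties, regardless of the noise.

**Theorem 13 (Exact criterion):** Let $H$ be the transfer matrix of an LDFT in which no $G_{kk}$ vanishes identically. The following are equivalent.

(i) The skeleton is an MST for $d_\Omega$ for every admissible noise.

(ii) At every regular frequency in $\Omega$, for every link $\{k,l\}$, all $u\in V_k$, $v\in V_l$ with $h_{ku}h_{lv}\ne0$, and all $y>0$,
$$
|1-\lambda_{uv}|^2(1+y|h_{kl}|^2)(y+|h_{lk}|^2)\ \ge\ |1-\lambda_{kl}|^2(1+y|\lambda_{uk}h_{kl}|^2)(y+|\lambda_{lv}h_{lk}|^2). \tag{7}
$$

*Proof:* By (2), inequality (7) with $y=Q/P$ is exactly (3). All but finitely many frequencies are regular, so (ii) implies (i) by Propositions 8 and 1.

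Conversely, suppose that (7) fails at some regular frequency. At that frequency take $p_u=|h_{ku}|^{-2}$, $p_v=y|h_{lv}|^{-2}$, and all other $p_s$ equal to zero. Then $P=1$, $Q=y$ and $\Phi=\Phi^{uv}$. Formula (5) with $(i,j)=(s,t)=(u,v)$ gives
$$
C_{uv}=\gamma(\lambda_{uk}\alpha,\lambda_{lv}\beta)>\gamma(\alpha,\beta)=C_{kl}.
$$
The diagonal entries of $\Phi$ involved here are positive. The strict inequality therefore persists when the other $p_s$ are small and positive. By Lemma 9, (i) fails. ∎

Condition (7) involves only $H$, and asks that a quadratic polynomial in $y$ be nonnegative on a half-line.

### B. Reconstruction from the full spectrum

Consider the following procedure. Form the graph $M$ of Lemma 11, and treat each of its blocks separately.

1. Mark an edge if its endpoints have two common neighbors in the block that are not adjacent to each other.
2. If at most one edge is marked, output the MST for $d_\Omega$ on the nodes of the block.
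3. Otherwise output the marked edges, and let $Y$ be the set of their endpoints. For $c\in Y$, let $N[c]$ consist of $c$ and its neighbors along marked edges. Join each remaining node $w$ of the block to the node $c$ for which $N[c]$ is the set of $M$-neighbors of $w$ in $Y$.

Steps 1 and 3 recover a tree from its square. This idea is due to Ross and Harary [12] and is also the basis of [7]. Given $M$ and $d_\Omega$, the procedure runs in polynomial time.

**Theorem 14:** Consider a cancellation-free LDFT. Suppose that the phase condition holds on $\Omega$ for the two-way links lying in cells of diameter two or three. Then the procedure outputs the skeleton.

*Proof:* By Lemma 11 it suffices to recover each cell $B$ from its block. Call a link of $B$ *internal* if neither endpoint is a leaf of $B$.

The marked edges are exactly the internal links. Indeed, an internal link $\{k,l\}$ lies in a path $i,k,l,j$. In the square, $i$ and $j$ are nonadjacent common neighbors of $k$ and $l$. Any other edge of the square either joins a leaf to its neighbor $m$, or joins two neighbors of a node $m$. In both cases, all common neighbors of its endpoints are within distance one of $m$ in $B$. They are therefore adjacent in the square, and the edge is not marked. In particular, at least two edges are marked if and only if $B$ has diameter at least four.

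Suppose that the diameter is at least four. The marked edges then form a tree on the set $Y$ of non-leaves, and $|Y|\ge3$. A leaf attached to $c$ has exactly $N[c]$ as its set of $M$-neighbors in $Y$. In a tree with at least three nodes the sets $N[c]$ are distinct, so Step 3 is correct.

Diameter one is trivial, so suppose that the diameter is two or three. Let $X$ be the cluster of $B$. For a node $q$ of $B$ outside $X$, let $W_q$ be the side containing $q$ of the link from $q$ to $X$. No node of $W_q$ has a parent outside $W_q$. By block triangularity, $x_q$ depends only on the noises in $W_q$. The sets $W_q$ are disjoint from each other and from $X$. Thus the processes $x_q$ and $e_c$, $c\in X$, are mutually uncorrelated, with positive rational spectra.

With these processes as noises, the signals in $B$ form a network with transfer matrix $H_{BB}$, whose rows outside $X$ are zero. The clusters are the strongly connected components of the original network. Hence $I-H_{XX}$ is invertible on the unit circle, and its inverse is the $(X,X)$ block of both $G$ and $(I-H_{BB})^{-1}$. The smaller network is therefore an LDFT with skeleton $B$ and unchanged functions $\tau_{kl}$. Theorem 12 shows that Step 2 is correct. ∎

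Both hypotheses are automatic for polytrees. In the setting of [7], the whole tree is one cell of diameter at least four, so the phase hypothesis is empty.

### C. Sharpness

**Theorem 15:** Let $\pi/4<\theta<\pi/2$.

(a) For every band $\Omega$, there is a three-node LDFT whose skeleton is not an MST for $d_\Omega$, although every $\tau_{kl}$ lies in $S_\theta$ at all frequencies.

(b) For every band $\Omega\subset(0,\pi)$, there are two cancellation-free three-node LDFTs with different skeletons and the same $\Phi$ at all frequencies, both having every $\tau_{kl}$ in $S_\theta$ on $\Omega$.

(c) Neither hypothesis of Theorem 14 can be omitted. Without the phase condition, identifiability fails for every tree of diameter two or three.

*Proof:* Let $a,b\in\mathcal F$ be such that $a$, $b$ and $D:=a+b+ab$ have no zeros on the unit circle. Take uncorrelated white noises $w_1,w_2,w_3$ of unit variance, and set
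$$
x_2=w_1+w_2+w_3,\qquad x_1=x_2+aw_1,\qquad x_3=x_2+bw_3. \tag{8}
$$
This is an LDFT on the path $1,2,3$, with
$$
H_{12}=H_{32}=1,\quad H_{21}=\frac bD,\quad H_{23}=\frac aD,\quad e=\Big(aw_1,\ \frac{ab}{D}w_2,\ bw_3\Big).
$$
Here $\det(I-H)=ab/D$ and $G_{12}=G_{32}=D/(ab)$. Thus $\tau_{12}=1/a$ and $\tau_{23}=1/b$. Moreover,
$$
\Phi_{11}=3+2\operatorname{Re}a+|a|^2,\quad\Phi_{22}=3,\quad\Phi_{13}=3+a+\bar b,\quad\Phi_{23}=3+\bar b .
$$
Suppose that $a=\kappa\bar b$ with $\kappa>0$, and that $|3+b|^2>3$. Expansion gives
$$
\Phi_{22}|\Phi_{13}|^2-\Phi_{11}|\Phi_{23}|^2=\kappa|b|^2\big(|3+b|^2-3\big)\big(\kappa_0(b)-\kappa\big), \tag{9}
$$
where
$$
\kappa_0(b):=\frac{6-12(\operatorname{Re}b)^2/|b|^2-2\operatorname{Re}b}{|3+b|^2-3}.
$$
So $C_{13}-C_{23}$ has the sign of $\kappa_0(b)-\kappa$.

Fix $\psi\in(\pi/4,\theta)$, so that $6-12\cos^2\psi>0$. Choose $\varepsilon$ with $0<2\varepsilon<6-12\cos^2\psi$, and put $b_0:=\varepsilon e^{\iota\psi}$. Then $\kappa_0(b_0)>0$.

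We use the following consequence of Fejér's theorem. A continuous function on $[0,\pi]$ that is real at both endpoints is a uniform limit of Laurent polynomials in $e^{\iota\omega}$ with real coefficients. Note also that $\bar b=b(1/z)$ on the unit circle, so conjugation preserves $\mathcal F$.

(a) Pick an interior point $\omega_0$ of $\Omega$. By approximation, choose $b\in\mathcal F$ with all values in the interior of $S_\theta$, and so close to $b_0$ at $\omega_0$ that $\kappa_0(b)>0$ there. Take a positive constant $\kappa$ below this value, and let $a=\kappa\bar b$. Then $\operatorname{Re}D>0$ everywhere, and $\tau_{12},\tau_{23}\in S_\theta$. By (9), $C_{13}>C_{23}$ at $\omega_0$. Lemma 9 supplies the required noise.

(b) Consider the open set
$$
U:=\{b\neq0:\ |3+b|^2>3,\ \ \kappa_0(b)>0,\ \ \kappa_0(b)\bar b+b+\kappa_0(b)|b|^2\ne0\}.
$$
It is invariant under conjugation, and its last condition says that $D\ne0$ when $a=\kappa_0(b)\bar b$. Join $b_0$ to $-6$ by a curve in the closed upper half-plane with three pieces: the arc $|b|=\varepsilon$ up to $\iota\varepsilon$, the segment up to $6\iota$, and the arc $|b|=6$.

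This curve lies in $U$. Along all of it, $|3+b|\ge3$. On the first two pieces, $\kappa_0>0$ by the choice of $\varepsilon$, and $\operatorname{Re}b\ge0$ gives $\operatorname{Re}D>0$. On the third piece, put $c=\operatorname{Re}b/6\in[-1,0]$. Then
$$
\kappa_0=\frac{1-2c-2c^2}{7+6c}>0,\qquad \operatorname{Im}D=(1-\kappa_0)\operatorname{Im}b .
$$
Since $\kappa_0(-6)=1$, the imaginary part vanishes only where $\kappa_0=1$. At such points $D=2\operatorname{Re}b+36>0$.

Take a continuous function on $[0,\pi]$ with values on this curve, equal to $b_0$ on $\Omega$ and to $-6$ at both endpoints. Approximating it gives $b\in\mathcal F$ with values in $U$ on the whole circle and in $S_\theta$ on $\Omega$. The function $\kappa_0$ is rational in $b$ and $\bar b$, with real coefficients and no poles on $U$. Hence $a:=\kappa_0(b)\bar b$ belongs to $\mathcal F$.

The resulting network (8) has $\tau_{12},\tau_{23}\in S_\theta$ on $\Omega$. By (9), it satisfies $\Phi_{22}|\Phi_{13}|^2=\Phi_{11}|\Phi_{23}|^2>0$ at all frequencies. Its loop gains are
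$$
\frac{\tau_{12}}{1+\tau_{12}+\tau_{23}},\qquad \frac{\tau_{23}}{1+\tau_{12}+\tau_{23}} .
$$
On $\Omega$ these are ratios of numbers with positive real parts, so they are not nonpositive reals. By Lemma 11 the network is cancellation-free.

Now exchange the labels $1$ and $2$ and replace $z$ by $1/z$. This gives an LDFT on the path $2,1,3$, with conjugated loop gains and complementary sensitivities. Its spectrum $\Phi'$ satisfies
$$
\Phi'_{11}=\Phi_{22},\quad\Phi'_{22}=\Phi_{11},\quad\Phi'_{33}=\Phi_{33},\quad\Phi'_{12}=\Phi_{12},\quad\Phi'_{13}=\bar\Phi_{23},\quad\Phi'_{23}=\bar\Phi_{13}.
$$
Filter its signals by
$$
S:=\operatorname{diag}\big(\Phi_{13}/\bar\Phi_{23},\ \Phi_{23}/\bar\Phi_{13},\ 1\big).
$$
Entry by entry, $S\Phi'S^*=\Phi$. By the invariance noted in Section II-C, this is the required second network.

(c) A tree of diameter two or three has a link $\{k,l\}$ such that all other nodes are leaves attached to $k$ or $l$. Let $s_k$ and $s_l$ be the sums of the signals at these two groups of leaves. With unit white noises, let each of those leaves equal its own noise, and let
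$$
x_k=\tfrac12x_l+s_k+e_k,\qquad x_l=\tfrac12x_k+s_l+e_l .
$$
Solving each equation for the other variable, a familiar device for cyclic models [13], gives
$$
x_l=2x_k-2s_k-2e_k,\qquad x_k=2x_l-2s_l-2e_l .
$$
These two LDFTs have the same outputs and different skeletons. Their loop gains are $1/4$ and $4$, so both are cancellation-free.

For the other hypothesis, take the path $1,2,3,4,5$ with $H_{k,k+1}=-H_{k+1,k}=1/2$ and unit white noises. It is a single cell of diameter four, so the phase hypothesis is empty. Since $H$ is skew-symmetric, $I-H$ is invertible and $K=I-H^2$. This matrix has no entries between even and odd nodes, and $K_{22}=K_{44}$. Exchanging the labels $2$ and $4$ thus preserves $\Phi$ and changes the skeleton. ∎

## VI. IMPLEMENTATION AND AN EXAMPLE

The proof of Theorem 12 gives finitely many strict inequalities between distances. Any consistent estimator of $d_\Omega$, followed by an MST algorithm, therefore returns the skeleton with probability tending to one. We make no claim about finite-sample rates or link orientations.

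The band must be chosen from prior knowledge. A nonzero $\tau_{kl}$ that is stable and strictly causal has zero mean on the unit circle, so it cannot stay in $S_{\pi/4}$ on all of $[0,\pi]$. On the other hand, if $\tau_{kl}(1)>0$ for all two-way links, every sufficiently narrow band $[0,\omega_0]$ works, by continuity. This is the case when all nonzero transfer functions have positive static gain and $H(1)$ has spectral radius below one, since then $G(1)\ge H(1)$ entrywise.

For first-order networks, a band can be given that depends only on the stability margin.

**Proposition 16:** Let $x(t+1)=Ax(t)+w(t)$ be stationary, with $w$ an admissible noise. Suppose that the off-diagonal entries of the real matrix $A$ define a tree skeleton, that $A_{kl}A_{lk}\ge0$ for every link, and that $A$ has spectral radius at most $\rho<1$. Then the skeleton is the unique MST for $d_\Omega$ with
$$
\Omega=\big[0,\ \tfrac\pi8(1-\rho)\big].
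$$

*Proof:* Let $\tilde A$ be the symmetric matrix with the diagonal of $A$ and off-diagonal entries $\sqrt{A_{kl}A_{lk}}$. Since the skeleton is a tree, the principal minors of $zI-A$ depend on the off-diagonal entries only through the products $A_{kl}A_{lk}$. They therefore equal those of $zI-\tilde A$. In particular, all principal submatrices of $A$ and $\tilde A$ have their eigenvalues in $[-\rho,\rho]$.

The system is thus an LDFT with $H_{kl}=A_{kl}/(z-A_{kk})$ and $e_k=w_k/(z-A_{kk})$. Put $F:=(zI-A)^{-1}$ and $F':=(zI-A_{V_lV_l})^{-1}$. The rows $V_l$ of column $k$ of $(zI-A)F=I$ give $F_{lk}=A_{lk}F'_{ll}F_{kk}$. Hence
$$
\tau_{kl}=A_{kl}F_{lk}=A_{kl}A_{lk}\,F'_{ll}F_{kk}.
$$

Both $F'_{ll}$ and $F_{kk}$ are ratios of principal minors, so they may be computed from $\tilde A$. By the spectral theorem, each is a convex combination of terms $1/(z-\sigma)$ with $\sigma\in[-\rho,\rho]$. The argument of $e^{\iota\omega}-\sigma$ is zero at $\omega=0$, and its derivative has modulus at most $1/(1-\rho)$. On $\Omega$, both factors therefore lie in $S_{\pi/8}$. Thus $\tau_{kl}\in S_{\pi/4}$, and Theorem 12 applies. ∎

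By Section II-C, the conclusion also holds when each state is measured through its own unknown invertible filter or delay.
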